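# Short Explanations for Unseen Objects: Learning Implicit Decision Trees with Queries in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree is easy to explain when each prediction depends on few distinct attributes. Souza, Cicalese, Laber and Molinaro approximate this *explanation size* within a logarithmic factor on a fixed set of objects. We obtain a logarithmic factor together with accuracy on unseen objects, for a learner that can query the target classifier.

Suppose the target is described by $s$ unknown, possibly overlapping rules on ordered attributes, as is any tree with $s$ leaves. In polynomial time and under any distribution, we learn an accurate tree whose worst-case explanation size is at most $16\log s$ times that of the best tree computing the target. The tree is implicit: its paths are generated in polynomial time, without further access to the target. More generally, for any budget $k$, we learn a tree of explanation size at most $16k\log s$ that is correct, up to probability $\varepsilon$, on all objects whose class is determined by some $k$ of their attributes.

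In the worst case, the bound $k\log s$ is tight up to a constant for exact classification, and up to a factor $O(\log k)$ for constant error. Average explanation size behaves differently: a polylogarithmic approximation would give a polynomial-time algorithm for learning juntas with $o(\log n/\log\log n)$ relevant variables out of $n$.

## 1 Introduction

The path that an object follows in a decision tree explains its classification. Several tests on one numerical attribute merge into a single interval, so the length of the explanation is the number of distinct attributes on the path. Souza, Cicalese, Laber and Molinaro [21] studied this measure. Given $n$ labelled objects, their algorithm SER-DT builds a tree whose explanation size and depth are within $O(\log n)$ of optimal, both in the worst case and on average.

This guarantee concerns only the $n$ given objects. If some attribute takes a different value on each of them, their optimal explanation size is 1, even when that attribute is pure noise. What one ultimately wants is a tree with short explanations that is also right on new objects.

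From labelled examples alone, decision trees appear hard to learn by any kind of hypothesis [22]. We therefore let the learner query the classifier. This is the usual situation when a tree is extracted from a black-box model [11]. With queries, decision trees can be learned in polynomial time [2, 7], but the resulting formulas and automata carry no guarantee that a prediction reads few attributes. We ask whether polynomial time, generalization under every distribution, and near-optimal explanations can be had together.

**Our contributions.** We show that they can, if the tree is represented implicitly. The target may be any classifier that is described by $s$ rules. The learner knows $s$ but does not see the rules.

- We learn a tree whose worst-case explanation size is within $16\log s$ of the best tree computing the target, however large that best tree is. The number of samples does not depend on the number of attributes. With counterexamples in place of samples, the learner is deterministic and the final tree is exact (Theorem 1, Items 1 and 2).
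- The target need not have short explanations everywhere. Given a budget $k$, our tree reads at most $16k\log s$ attributes. Up to probability $\varepsilon$, it errs only on objects that have no valid explanation with $k$ attributes (Theorem 1, Item 3). No algorithm can substantially improve this bound (Theorem 2).
- The average-case guarantee of [21] does not extend to unseen objects in the same way, unless juntas can be learned efficiently (Theorem 3).

The depth of our trees obeys the same bounds for binary attributes. For general ordered attributes it is larger by a factor $O(\log s)$.

## 2 Related work

**Trees with short explanations.** The closest learning result is that of Blanc, Lange and Tan [4], who introduced implicit learning of decision trees. Their trees have depth polynomial in $1/\varepsilon$ and in the average size of a sufficient reason. They assume nothing about the structure of the target, but need binary attributes and the uniform distribution, which they name as the main limitation of their work. For targets described by polynomially many rules, we remove both restrictions and make the dependence linear.

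Greiner, Grove and Roth [14] learn classifiers that read $k$ attributes, in time exponential in $k$. Logarithmic approximations of the expected evaluation cost are known when the rules are given and the attributes are independent [12, 16].

**Learning decision trees.** For $d$ binary attributes, Ehrenfeucht and Haussler [13] learn trees with $s$ leaves in time $d^{O(\log s)}$. With queries, trees of depth $k$ can be learned exactly in time $\mathrm{poly}(2^k,d)$ [18]. Under the uniform distribution, an explicit tree can be learned in almost polynomial time [3]. Under arbitrary distributions, finding an accurate tree no larger than the target is NP-hard even with queries [17]. To our knowledge, no earlier distribution-free learner runs in time polynomial in $s$ and $d$ and guarantees an explanation size close to optimal.

**Techniques.** We build on the following ideas.

- Our surrogate classifier is the monotone-theory learner of Bshouty [7], adapted to ordered attributes (see also [2]). Bounding the number of minimal class-changing sets by the number of rules also comes from [7], and is used in [9].
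- That certificates of different classes intersect is the classical argument of [5]. That a small cover contains a short rule is used in [13].
- We read an attribute once enough fractional weight has accumulated on it, as in algorithms for priced information [8, 10].
- Our batches are built by iterative reweighting, as in [6].

The main new step shows that finitely many stored objects can stand in for the unknown rules. Whenever they are insufficient, a wrong prediction exposes a rule that contains none of them.

## 3 Model

Logarithms are in base 2. An *object* is a vector $x\in X=[m]^d$, with $m\ge2$. Running times are polynomial in $\log m$, so attributes may be numbers of any finite precision. For $U\subseteq[d]$, we write $z[U\leftarrow a]$ for the object that agrees with $a$ on $U$ and with $z$ elsewhere.

The *target* is a nonconstant function $f$ from $X$ to a finite set of classes. A *rule* is a box $I_1\times\dots\times I_d$ of nonempty intervals on which $f$ is constant. It *constrains* attribute $i$ if $I_i\ne[m]$. We call $f$ *$s$-coverable* if $X$ is a union of at most $s$ rules. Examples are threshold trees with $s$ leaves, and Boolean functions having a DNF and a CNF of total size $s$.

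A *threshold tree* uses tests of the form $x_i<\theta$. The explanation size of an object in a tree $T$ is the number of distinct attributes tested on its path. Its maximum over $X$ is $\mathrm{expl}_{wc}(T)$, and its expectation under a distribution $\mu$ is $\mathrm{expl}_{avg}(T)$. We let $\mathrm{expl}^*_{wc}$ be the minimum of $\mathrm{expl}_{wc}(T)$ over all trees that compute $f$ on $X$.

A *sufficient reason* for $x$ is a set $C\subseteq[d]$ such that every object agreeing with $x$ on $C$ has class $f(x)$. Let $\mathrm{sr}(x)$ be the smallest size of such a set, and let $\mathrm{sr}(f)=\max_x\mathrm{sr}(x)$. We have

$$\mathrm{sr}(f)\le \mathrm{expl}^*_{wc}\qquad\text{and}\qquad \mathrm{sr}(f)\le s-1. \tag{1}$$

The first bound holds because the attributes on a path of a correct tree form a sufficient reason. For the second, take each rule of the cover with a class other than $f(x)$, and pick one attribute on which $x$ violates it.

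A *membership query* returns $f(z)$ for an object $z$ chosen by the learner. An *equivalence query* proposes a tree and receives a misclassified object, if there is one [1].

Following [4], we allow an *implicit tree*. This is a deterministic program, of size and running time $\mathrm{poly}(s,d,\log m)$, that accesses the object only through threshold tests. Its possible executions form a threshold tree. It has no access to $f$.

## 4 Short explanations for unseen objects

**Theorem 1.** *Let $f$ be $s$-coverable. A learner that knows $s$ and has membership queries to $f$ can produce an implicit tree $H$ with any one of the following guarantees.*

1. *(Exact learning.) Deterministically, in time $\mathrm{poly}(s,d,\log m)$ and with at most $s^2+s$ equivalence queries, it finds $H$ that computes $f$. This tree, and every tree proposed along the way, satisfies*
$$\mathrm{expl}_{wc}(H)\le 16\,\mathrm{sr}(f)\cdot\min\{\mathrm{sr}(f),\log s\}\le 16\log s\cdot \mathrm{expl}^*_{wc}. \tag{2}$$

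2. *(Any distribution.) Given samples from an arbitrary distribution $\mu$, it finds $H$ satisfying (2) such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim\mu}[H(x)\ne f(x)]\le\varepsilon.$$

3. *(Any budget.) Given samples from $\mu$ and a number $k\in[d]$, it finds $H$ with $\mathrm{expl}_{wc}(H)\le16k\log s$ such that, with probability at least $1-\delta$,*
$$\Pr_{x\sim\mu}[H(x)\ne f(x)\text{ and }\mathrm{sr}(x)\le k]\le\varepsilon.$$

*Items 2 and 3 use $O(\frac{s^2}{\varepsilon}\log\frac s\delta)$ samples and time $\mathrm{poly}(s,d,\log m,\frac1\varepsilon,\log\frac1\delta)$. In all items, a path of $H$ tests each attribute at most $\lceil\log\min\{m,2s+1\}\rceil$ times.*

Explanation size is a lower bound on depth. Hence Items 1 and 2 also approximate the optimal worst-case depth, within $O(\log s)$ for constant $m$ and within $O(\log^2s)$ in general.

Item 3 applies when explanations are short only on average. Suppose $\mathbb E_\mu[\mathrm{sr}(x)]\le K$ for a given $K\ge1$, and take $k=\min\{d,\lceil K/\varepsilon\rceil\}$. By Markov's inequality the tree has error at most $2\varepsilon$, and

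$$\mathrm{expl}_{wc}(H)=O\!\left(\frac{K\log s}{\varepsilon}\right). \tag{3}$$

The tree in Item 1 cannot be written out in polynomial time, since some $s$-coverable functions require $2^{\Omega(\log^2s)}$ leaves [15].

## 5 The algorithm

We first give the intuition. Suppose the rules were known. Among the rules compatible with the attributes read so far, one constrains at most $\log s$ unread attributes. If its class is wrong for $x$, one of those attributes belongs to a fixed smallest sufficient reason for $x$. We could therefore read such a rule $2k+1$ times in succession and output the most frequent class.

The learner has no rules, and it cannot verify that a box is a rule. It keeps a list of objects, called *anchors*, and checks a proposed box only on points assembled from the anchors. A wrong prediction will allow it to enlarge its state, which can happen only $s^2$ times.

### 5.1 The surrogate

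The *state* is a list $A$ of anchors with their classes, and a set $W_a$ of *witnesses* for each $a\in A$. Every witness in $W_a$ has a class different from $f(a)$. The state is initially empty.

An anchor $a$ *accepts* $x$ if the smallest box containing $a$ and $x$ contains no point of $W_a$. The *surrogate* $h(x)$ is the class of the first anchor that accepts $x$. If there is none, $h(x)$ is a dummy class $\bot$, which always counts as an error.

We show in Appendix A that the values of each attribute split into at most $2s+1$ intervals, called *cells*, such that $h(x)$ depends only on the cells of the coordinates of $x$. To *read* an attribute means to find its cell by binary search.

### 5.2 One round

The tree has two integer parameters, $k\in[d]$ and $1\le t\le\min\{d,\log s\}$. Let $L=4\lceil\log s\rceil+1$. A *majority* is a set $J\subseteq[L]$ with $|J|>L/2$. There are $O(s^4)$ majorities.

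We use the following result of Naor and Naor [19]. In time $\mathrm{poly}(2^t,d)$, one can deterministically construct a set $Y\subseteq\{1,m\}^d$ that realizes all $2^t$ patterns on every set of $t$ coordinates.

**Batches.** Given a family $\mathcal F$ of nonempty sets of attributes, we form *batches* $P_1,\dots,P_L$ as follows. Every set starts with weight 1. To form $P_j$, repeatedly add an attribute that meets the largest total weight of sets not yet met by $P_j$. Stop after $2t$ attributes, or earlier if all sets are met. Then double the weight of every set that $P_j$ misses.

**Voting.** Let $Q$ be the set of attributes already read. Given batches and a majority $J$, put

$$U_J=[d]\setminus\Big(Q\cup\bigcup_{j\in J}P_j\Big).$$

The next procedure evaluates a classifier $g$. The tree runs it with $g=h$, and the analysis also considers $g=f$. All ties are broken in a fixed order.

**Algorithm 1: Vote$(g,Q,x_Q)$**

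```
 1  for each y in Y:
 2      ŷ ← y[Q←x];  b ← g(ŷ);  F ← ∅
 3      repeat s+1 times:
 4          form the batches P_1,...,P_L of F
 5          if some set of F meets at most L/2 batches: go to the next y
 6          if g(ŷ[U_J←a]) = b for all anchors a and majorities J:
                return (y, b, P_1,...,P_L)
 7          take a pair (a,J) that violates Line 6;  U ← U_J
 8          while some i in U has g(ŷ[U\{i}←a]) ≠ b: delete i from U
 9          add U to F
10  fail
```

Every set added in Line 9 is nonempty, because $g(\hat y)=b$, and is disjoint from $Q$. So batches contain only unread attributes.

### 5.3 The tree

**Algorithm 2: the tree $H$ on an object $x$**

```
 1  Q ← ∅;  load(i) ← 0 for every attribute i
 2  repeat for 8k rounds:
 3      run Vote(h,Q,x_Q) and record b as the vote of this round
            (if it fails, the vote is ⊥ and all batches are empty)
 4      for every i: add |{j : i in P_j}| / L to load(i)
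 5      read every unread attribute of load at least 1, and add it to Q
 6  output a most frequent vote
```

In Line 3, each value in $x_Q$ is represented by the smallest value of its cell. Vote uses these values only inside evaluations of $h$, so the execution is the same as with the true values.

### 5.4 Learning from a mistake

When $H(x)\ne f(x)$, the learner runs **Repair$(x)$**:

1. Replay Algorithm 2 with the true values of $x$, and query $f$ wherever $h$ is evaluated. If they differ at some point, use that point to add an anchor or a witness (Lemma 1), and stop.
2. Otherwise, for every round that did not fail and every majority $J$, query $f$ at $z=\hat y[U_J\leftarrow x]$, using the data of that round. If some $z$ has a class other than that round's vote, add one such $z$ as an anchor with no witnesses, and stop.
3. Otherwise, report failure and leave the state unchanged.

Appendix B shows that, for a suitable $t$, Repair cannot fail when $\mathrm{sr}(x)\le k$. Theorem 1 follows from this.

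## 6 Limits

Our first lower bound holds regardless of computational resources. It uses two classical functions from query complexity, and is proved in Appendix C.

**Theorem 2.** *For binary attributes and two classes, the following hold.*

1. *For every power of two $k$ and $s=4^k$, there is an $s$-coverable $f$ with $\mathrm{sr}(f)\le k$ such that every tree computing $f$ has worst-case explanation size at least $\frac12k\log s$.*
2. *For all integers $k\ge2$ and $1\le w\le k$, and $s=k^w+w$, there are an $s$-coverable $f$ with $\mathrm{sr}(f)\le k$ and a distribution under which every tree of error at most $\frac14$ has worst-case explanation size at least $\frac{k\log s}{16\log k}$.*

On a fixed set of objects, SER-DT approximates the worst-case and the average measures equally well. One might therefore hope to remove the factor $1/\varepsilon$ from (3) by asking only for a small average. The next theorem, proved in Appendix D, is evidence against this. An *$r$-junta* is a Boolean function that depends on at most $r$ variables.

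**Theorem 3.** *Suppose that, for some constant $c$, an algorithm running in time $\mathrm{poly}(s,d,1/\varepsilon)$ has the following guarantee for binary attributes. It receives $s$, $K$, $\varepsilon$, samples from $\mu$ and membership queries to $f$, where $f$ is computed by a tree $T$ with at most $s$ leaves and $\mathrm{expl}_{avg}(T)\le K$. With probability at least $0.99$, it returns an implicit tree $H$ of error at most $\varepsilon$ with*

$$\mathrm{expl}_{avg}(H)\le K\log^c(sd/\varepsilon).$$

*Then, for every $r=o(\log n/\log\log n)$, the $r$-juntas on $n$ variables are PAC learnable in polynomial time from random examples alone, under every distribution.*

Vardi [22] derives the hardness of learning juntas within this range from a subexponential Learning with Errors assumption.

## 7 Conclusion

For classifiers described by few rules, queries suffice to learn an implicit tree with nearly optimal worst-case explanations under any distribution. The polynomial running time has high degree, and we make no claim about practical performance.

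Two questions remain. Theorem 2 compares trees with sufficient reasons, so it does not exclude an approximation of $\mathrm{expl}^*_{wc}$ better than $O(\log s)$. Also, we do not know whether the depth can be approximated within $O(\log s)$ for numerical attributes. That would complete the analogy with the worst-case guarantees of [21].

## References

[1] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

[2] A. Beimel and E. Kushilevitz. Learning boxes in high dimension. *Algorithmica* 22, 1998.

[3] G. Blanc, J. Lange, M. Qiao and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *J. ACM* 69, 2022.

[4] G. Blanc, J. Lange and L.-Y. Tan. Provably efficient, succinct, and precise explanations. *NeurIPS*, 2021.

[5] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

[6] H. Brönnimann and M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.* 14, 1995.

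[7] N. Bshouty. Exact learning Boolean functions via the monotone theory. *Inform. and Comput.* 123, 1995.

[8] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai. Query strategies for priced information. *J. Comput. System Sci.* 64, 2002.

[9] A. Chattopadhyay, Y. Dahiya, N. Mande, J. Radhakrishnan and S. Sanyal. Randomized versus deterministic decision tree size. *STOC*, 2023.

[10] F. Cicalese and E. Laber. On the competitive ratio of evaluating priced functions. *J. ACM* 58, 2011.

[11] M. Craven and J. Shavlik. Extracting tree-structured representations of trained networks. *NIPS*, 1995.

[12] A. Deshpande, L. Hellerstein and D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*, 2014.

[13] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inform. and Comput.* 82, 1989.

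[14] R. Greiner, A. Grove and D. Roth. Learning cost-sensitive active classifiers. *Artificial Intelligence* 139, 2002.

[15] S. Jukna, A. Razborov, P. Savický and I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Comput. Complexity* 8, 1999.

[16] H. Kaplan, E. Kushilevitz and Y. Mansour. Learning with attribute costs. *STOC*, 2005.

[17] C. Koch, C. Strassle and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. *FOCS*, 2023.

[18] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.* 22, 1993.

[19] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.* 22, 1993.

[20] R. Schapire. The strength of weak learnability. *Machine Learning* 5, 1990.

[21] V. Souza, F. Cicalese, E. Laber and M. Molinaro. Decision trees with short explainable rules. *NeurIPS*, 2022.

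[22] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

# Appendix

## A Anchors, witnesses and the surrogate

Throughout Appendices A and B, fix a cover $\mathcal R$ of $X$ by at most $s$ rules. It is used only in the analysis. The *projection* of an object $a$ onto a box is obtained by moving each $a_i$ to the nearest value in the $i$-th interval of the box.

The learner maintains two invariants.

- **(I1)** No rule of $\mathcal R$ contains two anchors.
- **(I2)** Every witness in $W_a$ is the projection of $a$ onto a rule of $\mathcal R$ whose class differs from $f(a)$.

By (I1) there are at most $s$ anchors, and by (I2) each has at most $s-1$ witnesses. Hence

$$|A|+\sum_{a\in A}|W_a|\le s^2. \tag{4}$$

**Lemma 1 (Updating the surrogate).** *Given $x$ with $h(x)\ne f(x)$, one can add a new anchor or a new witness in polynomial time, preserving (I1) and (I2).*

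*Proof.* We consider whether some anchor accepts $x$.

**Case 1: No anchor accepts $x$.** If an anchor $a$ shared a rule with $x$, the smallest box containing both would lie in that rule. It would contain no point of $W_a$, so $a$ would accept $x$. Thus no anchor shares a rule with $x$, and we add $x$ as an anchor with no witnesses.

**Case 2: Some anchor accepts $x$.** Let $a$ be the first one, so that $f(a)\ne f(x)$. Starting from $z=x$, we move $z$ towards $a$ while keeping $f(z)\ne f(a)$. A *step* moves one coordinate $z_i\ne a_i$ by one unit towards $a_i$.

As long as a step in some coordinate $i$ leads to a class other than $f(a)$, do the following. If $f(z[\{i\}\leftarrow a])\ne f(a)$, set $z_i=a_i$. Otherwise, run a binary search between the value after that step and $a_i$. It finds a value of $z_i$ at which the class differs from $f(a)$, but from which one more step gives class $f(a)$. Set $z_i$ to this value. It is an endpoint of the $i$-th interval of any rule containing the new $z$.

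Each iteration moves a coordinate strictly towards $a_i$ and leaves it at one of at most $2s+1$ values. So there are at most $d(2s+1)$ iterations.

Let $R\in\mathcal R$ contain the final $z$. Every possible step from $z$ gives class $f(a)$, and therefore leaves $R$. Hence $z$ is the projection of $a$ onto $R$. Moreover, $z$ lies in the smallest box containing $a$ and $x$. Since $a$ accepts $x$, we have $z\notin W_a$, and we add $z$ to $W_a$. $\square$

**Lemma 2 (Cells).** *From the state one can compute, for each attribute, a partition of $[m]$ into at most $\min\{m,2s+1\}$ intervals, such that $h(x)$ depends only on the intervals containing the coordinates of $x$.*

*Proof.* A witness $z\in W_a$ lies in the smallest box containing $a$ and $x$ exactly when $x_i\ge z_i$ for all $i$ with $z_i>a_i$, and $x_i\le z_i$ for all $i$ with $z_i<a_i$. By (I2), the value $z_i$ is the left endpoint of a rule's interval in the first case, and a right endpoint in the second. So at most $2s$ distinct thresholds occur for each attribute. We cut $[m]$ at these thresholds. $\square$

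## B Proof of Theorem 1

We first analyze a single round, then the tree and its repair, and finally the three items. Call $t$ *adequate* if $t\ge\min\{\mathrm{sr}(f),\lfloor\log s\rfloor\}$.

### B.1 A round on the true classifier

**Lemma 3 (Batches).** *Suppose that $|\mathcal F|\le s$ and that some set of at most $t$ attributes meets every set of $\mathcal F$. Then every set of $\mathcal F$ meets more than $L/2$ batches.*

*Proof.* While a batch is being formed, some attribute meets at least a $1/t$ fraction of the weight not yet met. The finished batch therefore misses at most a fraction $(1-1/t)^{2t}\le e^{-2}$ of the total weight. The doubling multiplies the total weight by at most $1+e^{-2}<2^{1/4}$.

After $L$ batches, the total weight is less than $s\,2^{L/4}\le2^{L/2}$. A set missed by at least $L/2$ batches would have weight at least $2^{L/2}$ by itself, so there is no such set. $\square$

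**Lemma 4 (A good starting point).** *Let $t$ be adequate. For every $Q$ and $x$, there are $y\in Y$ and $D\subseteq[d]\setminus Q$ with $|D|\le t$ such that $Q\cup D$ is a sufficient reason for $\hat y=y[Q\leftarrow x]$.*

*Proof.* If $t\ge\mathrm{sr}(f)$, take any $y$, and let $D$ be the part outside $Q$ of a smallest sufficient reason for $\hat y$.

Otherwise $t\ge\lfloor\log s\rfloor$. Consider the objects that agree with $x$ on $Q$ and take values in $\{1,m\}$ elsewhere. Some rule $R\in\mathcal R$ contains at least a $1/s$ fraction of them. Let $D$ be the set of attributes outside $Q$ that $R$ constrains.

An interval other than $[m]$ omits $1$ or $m$, so $R$ contains at most a $2^{-|D|}$ fraction of these objects. Thus $|D|\le\lfloor\log s\rfloor\le t$. By the choice of $Y$, some $y\in Y$ agrees on $D$ with one of the objects that $R$ contains. Every object that agrees with $\hat y$ on $Q\cup D$ then lies in $R$. $\square$

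**Lemma 5 (Rounds do not fail).** *If $t$ is adequate, then* Vote$(f,Q,x_Q)$ *does not fail, whatever the list of anchors.*

*Proof.* Take $y$ and $D$ from Lemma 4. We may assume that the procedure reaches this $y$, since otherwise it has already returned.

Every set $U$ added in Line 9 is disjoint from $Q$, and satisfies $f(\hat y[U\leftarrow a])\ne f(\hat y)$ for some anchor $a$. So $U$ meets $D$. Since $|\mathcal F|\le s$ whenever Line 4 is executed, Lemma 3 shows that Line 5 never abandons $y$.

Next, the added sets are distinct. Every earlier set meets more than $L/2$ batches, and hence meets a batch indexed by the majority $J$ of Line 7. The new set is contained in $U_J$ and meets none of those batches.

Finally, each added set is determined by a rule. Let $U$ be added using anchor $a$, and let $R=I_1\times\dots\times I_d\in\mathcal R$ contain $z=\hat y[U\leftarrow a]$. We claim that

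$$U=\{i:\hat y_i\notin I_i\}. \tag{5}$$

If $i\notin U$, then $\hat y_i=z_i\in I_i$. If $i\in U$ and $\hat y_i\in I_i$, then $\hat y[U\setminus\{i\}\leftarrow a]$ also lies in $R$. Its class differs from $b$, so Line 8 would have deleted $i$. This proves (5).

Thus at most $s$ sets can be added, and one of the $s+1$ iterations returns in Line 6. $\square$

### B.2 The tree and its repair

**Lemma 6 (Explanation size).** *For every state satisfying the invariants, Algorithm 2 is an implicit tree with $\mathrm{expl}_{wc}(H)\le16kt$. A path tests each attribute at most $\lceil\log\min\{m,2s+1\}\rceil$ times.*

*Proof.* A round has $L$ batches of size at most $2t$, so it adds at most $2t$ to the total load. The final total is at most $16kt$, and an attribute is read only if its load is at least 1. Each attribute is read at most once, so Lemma 2 gives the bound on the number of tests.

A call to Vote makes at most $|Y|(s+1)$ iterations, and $|Y|=\mathrm{poly}(s,d)$ because $2^t\le s$. Each iteration forms the batches and evaluates $h$ at $O(s^5+d^2)$ points. By (4), an evaluation takes polynomial time. There are $8k\le8d$ calls. $\square$

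The same count shows that Repair runs in polynomial time. The next lemma is the main step of the proof.

**Lemma 7 (Mistakes enlarge the state).** Repair *always preserves (I1) and (I2). If $t$ is adequate, $\mathrm{sr}(x)\le k$ and $H(x)\ne f(x)$, then* Repair$(x)$ *adds an anchor or a witness.*

*Proof.* If Step 1 finds a disagreement between $h$ and $f$, both statements follow from Lemma 1. Assume it finds none. Then every call to Vote in the replay is also an execution of Vote with $g=f$.

**The invariants.** Suppose Step 2 adds $z=\hat y[U_J\leftarrow x]$, coming from a round with vote $b\ne f(z)$. Assume for contradiction that a rule $R\in\mathcal R$ contains both $z$ and an existing anchor $a$. Since $R$ is a box, it also contains

$$z[U_J\leftarrow a]=\hat y[U_J\leftarrow a].$$

This object therefore has class $f(z)\ne b$. But the round returned in Line 6 of Vote, so its class is $b$. Hence $z$ shares no rule with an existing anchor, and (I1) is preserved. Invariant (I2) is unaffected.

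**Progress.** Now assume the hypotheses of the second statement. By Lemma 5, no round fails. Let $C$ be a sufficient reason for $x$ with $|C|\le k$. Call a round *charged* if $C$ meets more than $L/2$ of its batches.

A charged round increases the total load of $C$ by more than $1/2$. An attribute gains load only while it is unread, when its load is below 1, and it gains at most 1 in a round. So the total load of $C$ is at most $2k$. It follows that fewer than $4k$ rounds are charged.

Since $H(x)\ne f(x)$, at least $4k$ of the $8k$ votes differ from $f(x)$. Hence some uncharged round has a vote $b\ne f(x)$. For this round, let

$$J=\{j:P_j\cap C=\emptyset\}.$$

As $L$ is odd, $J$ is a majority. By the definition of $U_J$, we have $C\subseteq Q\cup U_J$. The object $z=\hat y[U_J\leftarrow x]$ agrees with $x$ on $Q\cup U_J$, and so $f(z)=f(x)\ne b$. Step 2 tries this round and this majority, so it finds an anchor to add. $\square$

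### B.3 Proof of Item 1: Exact learning

Start with the empty state and $k=1$, and always use $t=\min\{k,\lfloor\log s\rfloor\}$. Propose the tree of Algorithm 2. On a counterexample $x$, run Repair$(x)$, and increase $k$ by one if it reports failure.

If $k=\mathrm{sr}(f)$, then $t$ is adequate and every object has $\mathrm{sr}(x)\le k$. By Lemma 7, Repair can no longer fail. So $k\le\mathrm{sr}(f)$ throughout, and Lemma 6 together with (1) gives (2) for every proposed tree.

By (4), Repair succeeds at most $s^2$ times. By (1), it fails at most $s-2$ times. Hence one of the first $s^2+s$ proposed trees computes $f$. $\square$

### B.4 Proof of Items 2 and 3: Arbitrary distributions

We use the standard simulation of equivalence queries by samples [1]. Let

$$n_0=\left\lceil\frac1\varepsilon\ln\frac{s^2+s}{\delta}\right\rceil.$$

A fixed set of probability greater than $\varepsilon$ is missed by $n_0$ fresh samples with probability at most $\delta/(s^2+s)$.

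For Item 2, run the learner of Item 1 and test each proposed tree on $n_0$ fresh samples. If one is misclassified, use it as the counterexample. Otherwise, output the tree. At most $s^2+s$ trees are tested, so by a union bound the output has error greater than $\varepsilon$ with probability at most $\delta$.

For Item 3, keep the given $k$ and take $t=\min\{d,\lfloor\log s\rfloor\}$, which is adequate. For the current tree, draw $n_0$ fresh samples and run Repair on the misclassified ones. As soon as a call succeeds, begin again with the new tree. If none succeeds, output the current tree.

By (4), at most $s^2+1$ trees are tested. By Lemma 7, a tree is output only if its samples miss the set

$$\{x:H(x)\ne f(x)\text{ and }\mathrm{sr}(x)\le k\}.$$

The same union bound gives the error guarantee, and Lemma 6 gives the explanation size. Both learners use at most $(s^2+s)n_0$ samples. This completes the proof of Theorem 1. $\square$

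## C Proof of Theorem 2

Here and in Appendix D, we write the two values of a binary attribute as 0 and 1.

### C.1 Proof of Item 1: Exact classification

**Construction.** Let $f_0$ be a single attribute. Let $f_j$ be the OR of two ANDs, each applied to two copies of $f_{j-1}$, with all four copies on disjoint attributes. For $k=2^j$, the function $f=f_j$ has $k^2$ attributes.

**Analysis.** Suppose the positive objects of $f_{j-1}$ are covered by $p$ rules and the negative objects by $q$ rules. Then those of $f_j$ are covered by $2p^2$ and $4q^2$ rules, each of which combines two of the earlier rules. By induction, $f$ has a cover by $2^{k-1}+4^{k-1}\le4^k$ rules that constrain $k$ attributes each. In particular, $\mathrm{sr}(f)\le k$.

An adversary can keep the value of $f$ undetermined until the last attribute is read, and can then choose either value. This is clear for a single attribute. For an AND of two subformulas on disjoint attributes, run their two adversaries and give value 1 to the subformula that finishes first. For an OR, give it value 0.

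Thus every tree computing $f$ has a path with $k^2=\frac12k\log s$ distinct attributes. $\square$

### C.2 Proof of Item 2: Constant error

**Construction.** There are $w$ groups of $k$ attributes, and $f(x)=1$ exactly when some group contains only ones. The positive objects are covered by $w$ rules on $k$ attributes each. The negative objects are covered by $k^w$ rules on $w\le k$ attributes each.

Let $x^-$ have exactly one zero in each group, at independent uniform positions. Obtain $x^+$ from $x^-$ by changing the zero of a uniformly chosen group to a one. The distribution returns $x^-$ or $x^+$ with equal probability.

**Analysis.** Consider a tree of worst-case explanation size $\ell$. We may assume that no path tests an attribute twice. Run it on $x^-$, and call a test *early* if fewer than $k/2$ attributes of its group were tested before.

Given the preceding answers, an early test finds a zero with probability at most $2/k$. At most $2\ell/k$ groups receive a test that is not early. So the expected number of zeros found is at most $4\ell/k$.

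The zero that is changed to obtain $x^+$ is therefore found with probability at most $4\ell/(kw)$. If it is not found, $x^-$ and $x^+$ reach the same leaf, and one of them is misclassified. The error is thus at least $\frac12\left(1-\frac{4\ell}{kw}\right)$.

Error at most $\frac14$ forces $\ell\ge kw/8$. Since $\log s\le2w\log k$, the claimed bound follows. $\square$

## D Proof of Theorem 3

The idea is to make the classifier trivial, so that queries are useless, and to hide the junta in the distribution.

**Construction.** Let $g$ be an $r$-junta on $\{0,1\}^n$, with $r\ge1$, and let $\nu$ be any distribution on $\{0,1\}^n$. We assume that $n$ is large, and set $q=\lfloor(\log n)/r\rfloor$ and $M=2^q\le n$.

An object is a pair $(u,z)$. Here $u=(u^1,\dots,u^q)$ consists of $q$ vectors in $\{0,1\}^n$, and $z$ has $M$ bits indexed by $\{0,1\}^q$. The class $f(u,z)$ is the OR of the bits of $z$. Put

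$$G(u)=(g(u^1),\dots,g(u^q)).$$

To sample from $\mu$, draw $u\sim\nu^q$. With probability $1/M$, set $z=0$. Otherwise let $z$ be the unit vector $e_{G(u)}$. We can sample from $\mu$ using $q$ labelled examples of $g$, and we can answer membership queries to $f$ directly.

Consider the tree $T$ that reads the at most $qr$ relevant bits of $u$, then $z_{G(u)}$, and then the remaining bits of $z$, stopping at the first one in $z$. It computes $f$ on every object. It has at most $2^{qr}(M+1)\le2n^2$ leaves, and $\mathrm{expl}_{avg}(T)\le qr+2\le\log n+2$.

Run the assumed algorithm with $s=2n^2$, $K=\log n+2$ and $\varepsilon=1/(100M)$. Since $d=qn+M\le2n^2$, it takes time $\mathrm{poly}(n)$. With probability at least $0.99$, it returns a tree $H$ with error at most $\varepsilon$ and

$$\mathrm{expl}_{avg}(H)\le\Lambda:=(\log n+2)\log^c(400n^5).$$

**A short list containing $G(u)$.** Fix such a tree. Over $u\sim\nu^q$, each of the following events has probability at most $0.01$:

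- $H(u,0)\ne0$, because $\varepsilon M=0.01$;
- $H(u,e_{G(u)})\ne1$, because $\varepsilon/(1-1/M)\le0.01$;
- the explanation size of $(u,e_{G(u)})$ exceeds $200\Lambda$, by Markov's inequality, since its expectation is at most $2\Lambda$.

Let $\mathcal L(u)\subseteq\{0,1\}^q$ list the indices of the bits of $z$ that occur among the first $\lfloor200\Lambda\rfloor$ distinct attributes on the path of $(u,0)$. This list can be computed in polynomial time without knowing $G(u)$.

If none of the three events occurs, the paths of $(u,0)$ and $(u,e_{G(u)})$ separate. They can separate only at a test of $z_{G(u)}$. Up to and including that test, they use at most $200\Lambda$ distinct attributes. Hence $G(u)\in\mathcal L(u)$ with probability at least $0.97$.

**From the list to a predictor.** For $j\in[q]$, predict $g(u^j)$ by the most frequent $j$-th bit among the strings of $\mathcal L(u)$ that agree with $G(u)$ on the first $j-1$ bits. Predict 0 if there is no such string.

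Each wrong prediction eliminates at least half of the remaining strings. So if $G(u)\in\mathcal L(u)$, the prediction is wrong for at most $\log(200\Lambda)$ values of $j$.

To obtain a hypothesis for $g$, choose $j$ uniformly and fix labelled examples from $\nu$ in all other positions of $u$. On input $v$, set $u^j=v$ and output the prediction above. Averaged over all random choices, including the run that produced $H$, its error under $\nu$ is at most

$$0.01+0.03+\frac{\log(200\Lambda)}{q}.$$

Here $\log(200\Lambda)=O(\log\log n)$ and $q=\omega(\log\log n)$, so the bound is at most $0.05$ for large $n$. By Markov's inequality, the hypothesis has error at most $1/4$ with probability at least $4/5$.

We have thus obtained a polynomial-time weak learner for $r$-juntas that works under every distribution. By the equivalence of weak and strong distribution-free learning [20], these juntas are PAC learnable in polynomial time. $\square$
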